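# DCM Bandits: The Price of Knowing Only the Order

Claude

*Autonomous unpublished manuscript*

## Abstract

In the dependent click model (DCM), a learner sees clicks but does not see whether the user was satisfied. Katariya et al. (2016) observed that the order of the termination probabilities suffices for learning the best list. We show that it does not suffice for exploring optimally. Suppose that lists have length $K$, attraction probabilities are below $p$, and termination probabilities decrease down the list. Then every consistent algorithm has instances on which its logarithmic regret exceeds the optimum by a factor arbitrarily close to $1/\alpha=(1-p)^{-(K-1)}$, and some algorithm never loses more. For a general order, the exponent $K-1$ becomes the number of leading positions that are more terminating than the last one. This formula is exact once its value reaches $2(1-p)^{-2}$, and it is within that factor otherwise. We also prove an exponential separation at finite horizons.

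## 1 Introduction

A ranker that learns from clicks must decide where in the list to try an uncertain item. A high position gives more feedback, but it displaces a better item. In the cascade and position-based models, this tradeoff can be resolved exactly under suitable conditions: one algorithm attains the smallest possible coefficient of $\log n$ in the $n$-step regret on every instance (Combes et al., 2015; Lagrée et al., 2016; Komiyama et al., 2017).

Katariya et al. (2016) introduced *DCM bandits*, in which the user may click several times and the reward is hidden. Their learner knows only the order of the termination probabilities. Their upper and lower bounds contain factors $1/\alpha$ and $\alpha$, so they can be exponentially far apart in $K$. We ask how close to optimal any such learner can be. The *price* $\Gamma$ of an order is the best factor within which a single algorithm can match, on all instances, the best consistent algorithm for each instance.

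The paper has four results. First, $\Gamma=1/\alpha$ for the decreasing order, so no asymptotically optimal algorithm exists. Second, we determine the price of every order up to a factor independent of $K$, and exactly whenever it is large. Third, any algorithm with a guarantee of the form given by Katariya et al. is exponentially suboptimal on some instances with equal termination probabilities. Fourth, at a finite horizon, near-optimal regret under equal termination probabilities forces linear regret when the last of them is slightly lowered.

We write $[m]=\{1,\dots,m\}$. The Kullback–Leibler divergence is $\mathrm{KL}$, and $\mathrm{kl}(a,b)$ is its value for Bernoulli laws with means $a$ and $b$.

## 2 Background

The DCM (Guo et al., 2009) has $L$ items with attraction probabilities $w(e)$ and $K$ positions with termination probabilities $v(k)$. Let $\mathcal A$ be the set of lists $A=(a_1,\dots,a_K)$ of distinct items. The user reads from position 1 downward. An examined item $a_k$ is clicked with probability $w(a_k)$. After that click, the user is satisfied and leaves with probability $v(k)$. All these choices are independent. The expected reward is $1-Q(A)$, where
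$$Q(A)=\prod_{k=1}^K\bigl(1-v(k)w(a_k)\bigr).$$
Item $e=a_k$ is examined with probability $E_e(A)=\prod_{j<k}(1-v(j)w(a_j))$. We set $E_e(A)=0$ if $e\notin A$.

For decreasing $v$ and $w$, Theorem 2 of Katariya et al. (2016) states a regret bound whose coefficient of $\log n$ is, up to a factor $1+\varepsilon$,
$$\frac1\alpha\sum_{i=1}^K\bigl(v(i)-v(i+1)\bigr)\sum_{e>i}\frac{\Delta_{e,i}\,(1+\log(1/\Delta_{e,i}))}{\mathrm{kl}(w(e),w(i))}.\tag{1}$$
Here $\Delta_{e,i}=w(i)-w(e)$, $v(K+1)=0$, and $\alpha$ is evaluated at $p=w(1)$. We use (1) only for comparison.

## 3 DCM Bandits with a Known Order

We define the price in Section 3.1, explain its source in Section 3.2, and give the algorithm behind our upper bounds in Section 3.3.

### 3.1 Setting

Fix $2\le K<L$, $p\in(0,1)$, $\gamma\in(0,1]$, and a permutation $\sigma$ of the positions. Let $\alpha=(1-p)^{K-1}$. The class $\Theta$ consists of the instances $\theta=(w,v)$ such that $w\in(0,p)^L$ has distinct entries and
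$$\gamma\ge v(\sigma(1))\ge\dots\ge v(\sigma(K))>0.$$
When $\gamma=1$, nothing is known about $v$ except its order. The closure of $\Theta$ is $\bar\Theta$.

We call position $\sigma(i)$ *slot* $i$. The *sorted list* $A^*$ has the $i$-th most attractive item in slot $i$, and it is optimal. The *gap* of a list is $G_\theta(A)=Q(A)-Q(A^*)$. In each step, the learner shows a list $A$ and observes the click vector, whose law is $P_{\theta,A}$. The regret $R(n)$ is the expected sum of the gaps over $n$ steps.

An algorithm $\pi$ is *consistent* if $R(n)=o(n^a)$ for all $a>0$ and all $\theta\in\Theta$. Define
$$c_\pi(\theta)=\limsup_{n\to\infty}\frac{R(n)}{\log n},\qquad c^*(\theta)=\inf_\pi c_\pi(\theta),\qquad \Gamma=\inf_\pi\sup_{\theta\in\Theta}\frac{c_\pi(\theta)}{c^*(\theta)},$$
where both infima are over consistent algorithms.

Two features of the order matter. The first is $r=\sigma^{-1}(K)$, the slot of the last position. The second is the *depth*
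$$d=\max\{j\ge0:\ \text{positions }1,\dots,j\text{ all lie in slots }1,\dots,r-1\}.$$
The decreasing order has $d=K-1$, and the increasing order has $d=0$.

### 3.2 Exploring Without Knowing the Cost

No click can follow position $K$, so $P_{\theta,A}$ depends only on the *visible part* $\phi=(w,v(1),\dots,v(K-1))$. The visible part can be learned.

**Lemma 1.** *Let $\theta\in\Theta$ and $\theta'\in\bar\Theta$ satisfy $P_{\theta,A}=P_{\theta',A}$. Then $w'=w$ on the items of $A$, and $v'=v$ on $[K-1]$.*

The remaining parameter $v(K)$ does not affect $A^*$, but it does affect the cost of exploration. For example, let $K=2$, $v=(1,y)$, and $w=(0.9,\,0.5,\,0.5-\Delta)$ with $\Delta=10^{-4}$. The regret per examination of item 3 is as follows.

| List | General $y$ | $y=1$ | $y=0.99$ |
|---|---|---|---|
| $(1,3)$ | $y\Delta$ | $\Delta$ | $0.99\Delta$ |
| $(3,1)$ | $0.4(1-y)+(1-0.9y)\Delta$ | $0.1\Delta$ | about $40\Delta$ |

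The cheaper experiment depends on $y$, and the clicks carry no information about $y$.

### 3.3 The dcmTrack Algorithm

An *allocation* $x$ assigns weights $x_A\ge0$ to the lists that contain an item outside the top $K$, and zero weight to the other lists. A *rule* assigns an allocation $x(\phi)$ to the visible part of each instance in $\Theta$.

The algorithm dcmTrack takes a rule as input. It follows the usual scheme of estimating, tracking an allocation, and testing (Graves and Lai, 1997; Komiyama et al., 2015; Combes et al., 2017). The new ingredient is the choice of rule in Section 4.

Let $M=2^K|\mathcal A|$, and let $\mathrm{Alt}(A)$ be the closure of the set of instances whose sorted list is not $A$. The count $N_A$ and the empirical click law $\hat P_A$ include all showings of $A$ in stages 1–3 of the batches so far. Batch $b=1,2,\dots$ has four stages.

1. Show every list once. Choose $\hat\theta_b\in\bar\Theta$ to minimize $\max_A\|\hat P_A-P_{\hat\theta_b,A}\|_1$. Let $\hat\phi_b$ be its visible part and $\hat A_b$ its sorted list, with ties broken deterministically.
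2. If the rule is defined at $\hat\phi_b$, show each list $A$ a further $\min\{b^2,\lceil b\,x_A(\hat\phi_b)\rceil\}$ times.
3. Show $\hat A_b$ for $b^2$ steps, and then compute
$$Z_b=\inf_{\theta'\in\mathrm{Alt}(\hat A_b)}\sum_AN_A\,\mathrm{KL}(\hat P_A\|P_{\theta',A}).$$
4. Show $\hat A_b$ for as long as the current step $t$ satisfies $Z_b\ge h(t,b)$, where
$$h(t,b)=\log(t\log^2t)+(M+1)\log(Mb^3).$$

## 4 Analysis

Section 4.1 proves an upper bound for a family of orders that includes the decreasing one, and Section 4.2 treats all orders. Sections 4.3 and 4.4 contain the lower bounds. Lemmas and propositions are proved in Appendix A.

We label items so that $w(1)>\dots>w(L)$. An item $e>K$ is *suboptimal*, and we put $\kappa_e=\mathrm{kl}(w(e),w(K))$. The *cost* of an allocation is $\langle x,G_\theta\rangle=\sum_Ax_AG_\theta(A)$. An allocation is *covering* if
$$\sum_Ax_AE_e(A)\ge1/\kappa_e\quad\text{for all }e>K.\tag{2}$$
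Let $c_0(\theta)>0$ be the least cost of a covering allocation. This function is upper semicontinuous, because if $x$ is covering at $\theta$, then $(1+\varepsilon)x$ is covering near $\theta$.

**Proposition 1.** *Let $\pi$ be consistent, with $c_\pi(\theta)<\infty$. There is a covering allocation $x$ such that $c_\pi(\theta')\ge\langle x,G_{\theta'}\rangle$ for every $\theta'\in\Theta$ with the same visible part as $\theta$. In particular, $c^*\ge c_0$.*

The learner does not see which positions were examined, so an examination can be worth less than a full sample. For a suboptimal item $e=a_k$, let $s_e(A)$ be the largest applicable value among:

- (i) $(1-p)^{k-1}$;
- (ii) $(1-p)E_e(A)$, if $e$ is the only suboptimal item in $A$;
- (iii) $E_e(A)/2$, if the last item $a_K$ is not suboptimal.

Set $s_e(A)=0$ if $e\notin A$.

**Lemma 2.** *Let $\theta\in\Theta$, $\theta'\in\bar\Theta$, and $e>K$. Suppose that $w'=w$ on $[K]$, $v'=v$ on $[K-1]$, and $w'(e)\ge w(K)$. Then $\mathrm{KL}(P_{\theta,A}\|P_{\theta',A})\ge s_e(A)\kappa_e$ for every list $A$.*

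Case (iii) says that one known item at the end of the list recovers half of the information, however many uncertain items precede it.

An allocation is *certifying* if it satisfies (2) with $s_e$ in place of $E_e$. Since $s_e(A)\ge\alpha$ for $e\in A$, truncating its weights at $\max_e1/(\alpha\kappa_e)$ keeps it certifying and does not raise its cost. We always truncate in this way, so our rules are locally bounded.

**Proposition 2.** *Suppose that a rule returns certifying allocations, and that $\langle x(\phi),G_\theta\rangle\le U(\theta)$ on $\Theta$ for a finite upper semicontinuous function $U$. Then dcmTrack with this rule is consistent and has $c_\pi\le U$ on $\Theta$.*

It remains to find a certifying allocation that is cheap for all values of $v(K)$ at once.

### 4.1 Exploring in the Least Terminating Position

Let $\mu=\sigma^{-1}(d+1)$. The definition of $d$ gives $\mu\ge r$. For $e>K$, let $B_e$ be the list obtained from $A^*$ by putting $e$ in slot $\mu$, moving items $\mu,\dots,K-1$ down one slot, and dropping item $K$. Since $e$ is in position $d+1$ of $B_e$,
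$$s_e(B_e)\ge\beta:=\max\{(1-p)^d,\ (1-p)(1-\gamma p)^d\}.\tag{3}$$

We work with the log-gap $D(A)=\log(Q(A)/Q(A^*))$. We have $G_\theta(A)=Q(A^*)(\exp D(A)-1)$, and $\exp(\cdot)-1$ is superadditive on $[0,\infty)$. Hence, for any lists $A,A_1,A_2,\dots$,
$$D(A)\ge\sum_jD(A_j)\quad\Longrightarrow\quad G_\theta(A)\ge\sum_jG_\theta(A_j).\tag{4}$$
Put $u_i=v(\sigma(i))$ and $u_{K+1}=0$. Let $T_i(A)$ be the set of items in the first $i$ slots, and define
$$g_i(a)=\log\frac{1-u_{i+1}w(a)}{1-u_iw(a)}.$$

**Lemma 3.** *Each $g_i(a)$ is nonincreasing in the label $a$, and*
$$D(A)=\sum_{i=1}^K\Bigl[\sum_{a\le i}g_i(a)-\sum_{a\in T_i(A)}g_i(a)\Bigr],\tag{5}$$
*where every bracket is nonnegative. Moreover,*
$$D(A)\ge\sum_{e\in A,\,e>K}\bigl(g_K(K)-g_K(e)\bigr),\qquad D(B_e)=\sum_{i=\mu}^K\bigl(g_i(i)-g_i(e)\bigr).\tag{6}$$

**Theorem 1.** *If $\sigma(K)=d+1$, then $\Gamma\le1/\beta$.*

*Proof.* Here $\mu=K$, so (4) and (6) give $G_\theta(A)\ge\sum_{e\in A,\,e>K}G_\theta(B_e)$. A covering allocation puts weight at least $1/\kappa_e$ on the lists containing $e$. Therefore
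$$c_0(\theta)\ge\sum_{e>K}G_\theta(B_e)/\kappa_e.$$
Use the rule that gives each $B_e$ weight $1/(\beta\kappa_e)$. It is certifying by (3), and its cost is at most $c_0(\theta)/\beta$. Propositions 1 and 2 give $c_\pi\le c_0/\beta\le c^*/\beta$. ∎

### 4.2 General Upper Bound

For other orders, the best exploration may rearrange the list and test many items together. Call a list *anchored* if its last position holds item $r$, as in $A^*$. The gap of an anchored list is $1-v(K)w(r)$ times a function of $\phi$. The costs of anchored lists can therefore be compared without knowing $v(K)$. The next lemma shows that little is lost by using only these lists.

**Lemma 4.** *For every list $A$, there are an anchored list $A'$ and a set $S$ containing at most one suboptimal item of $A$ such that:*

*(a) $D(A)\ge D(A')+\sum_{e\in S}D(B_e)$;*

*(b) $E_f(A')\ge(1-\gamma p)^2E_f(A)$ for every suboptimal item $f\notin S$.*

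**Theorem 2.** *For every order, $\Gamma\le\bar\Gamma:=\max\{1/\beta,\ 2(1-\gamma p)^{-2}\}$.*

*Proof.* If $d=K-1$, then $\sigma(K)=K$ and Theorem 1 applies. Otherwise $\mu>r$, so every $B_e$ is anchored. Let the rule return a cheapest certifying allocation supported on anchored lists. The constraints of this linear program depend only on $\phi$, and $v(K)$ only rescales its objective. So the solution can be chosen as a function of $\phi$.

To bound its cost, fix $\theta$ and a covering allocation $x$ of cost $c_0(\theta)$. For each $A$, take $A'$ and $S$ from Lemma 4. Add weight $\bar\Gamma x_A$ to $A'$, and also to $B_e$ if $S=\{e\}$. Discard lists with no suboptimal item. By Lemma 4(a) and (4), the resulting allocation costs at most $\bar\Gamma c_0(\theta)$.

This allocation is certifying. For $e\in S$, (3) gives $\bar\Gamma s_e(B_e)\ge1\ge E_e(A)$. For a suboptimal $f\notin S$, case (iii) applies because $A'$ ends with item $r$, and so
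$$\bar\Gamma s_f(A')\ge\tfrac12\bar\Gamma(1-\gamma p)^2E_f(A)\ge E_f(A).$$
Thus the rule costs at most $\bar\Gamma c_0(\theta)$ on every instance. Propositions 1 and 2 complete the proof. ∎

### 4.3 Lower Bound

Let $d\ge1$, so that $r\ge2$. Fix $\eta\in(0,\gamma)$ and $q=p/2$. For small $\Delta>0$, choose a strictly decreasing $w\in(0,p)^L$ whose entries are within $\Delta^2$ of
$$p\ \text{ for }e<r,\qquad q\ \text{ for }r\le e\le K,\qquad q-\Delta\ \text{ for }e>K.$$
Give slots $1,\dots,r-1$ termination probability $\gamma$, and slots $r+1,\dots,K$ termination probability $\gamma-\eta$. The instances $\theta^+$ and $\theta^-$ differ only in the last position:
$$v^+(K)=\gamma,\qquad v^-(K)=\gamma-\eta.$$
Let $\psi(u)=u/(1-uq)$, and let $u_{\min}$ be the smallest entry of $v^+$. Asymptotic notation in this section refers to $\Delta\to0$.

**Theorem 3.** *If $\pi$ is consistent and $c_\pi(\theta^-)=o(\Delta^{-2})$, then*
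$$\liminf_{\Delta\to0}\frac{c_\pi(\theta^+)}{c^*(\theta^+)}\ge\frac{\psi(u_{\min})}{\psi(\gamma)}\,(1-\gamma p)^{-d}.$$
*Consequently, $\Gamma\ge(1-\gamma p)^{-d}$ for every order.*

*Proof.* Let $H=\sum_{e>K}1/\kappa_e$, which is of order $\Delta^{-2}$. Let $Q^+$ be the value of $Q(A^*)$ under $\theta^+$.

We first bound the two optima. Consider a list with $e$ in position 1, items $1,\dots,r-1$ in the other positions among the first $r$ slots, and items $r,\dots,K-1$ in the remaining slots. It has $s_e=1$, and its gap under $\theta^+$ is $Q^+\psi(\gamma)\Delta+O(\Delta^2)$. These lists are defined by attraction ranks, so giving them weights $1/\kappa_e$ defines a certifying rule on all of $\Theta$. Its cost is continuous, and Proposition 2 gives
$$c^*(\theta^+)\le(1+o(1))\,Q^+\psi(\gamma)\Delta H.\tag{7}$$
Similarly, replacing item $K$ by $e$ in $A^*$ gives a list with $s_e\ge\alpha$ and gap $O(\Delta)$. Hence $c^*(\theta^-)=O(1/\Delta)$.

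Now let $x$ be the allocation of Proposition 1 for $\pi$ at $\theta^-$. Call a list *safe* if $T_{r-1}(A)=[r-1]$. Under $\theta^-$ we have $u_{r-1}-u_r=\eta$. For an unsafe list, bracket $r-1$ in (5) is therefore bounded below by a positive constant as $\Delta\to0$. Since $\langle x,G_{\theta^-}\rangle=o(\Delta^{-2})$, unsafe lists have total weight $o(H)$.

In a safe list, positions $1,\dots,d$ hold items with attraction $p-o(1)$ and have termination probability $\gamma$. Every suboptimal item comes after them. Let $m(A)$ be the number of suboptimal items in $A$. Summing (2) over $e$ gives
$$\sum_{A\text{ safe}}x_Am(A)\ge(1-o(1))\,(1-\gamma p)^{-d}H.$$
By (6), every list satisfies
$$G_{\theta^+}(A)\ge Q^+D(A)\ge(1-o(1))\,Q^+\psi(u_{\min})\Delta\,m(A).$$
The two instances have the same visible part, so Proposition 1 yields
$$c_\pi(\theta^+)\ge(1-o(1))\,Q^+\psi(u_{\min})\Delta H\,(1-\gamma p)^{-d}.\tag{8}$$
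Dividing by (7) proves the first claim.

If $\sup_\theta c_\pi(\theta)/c^*(\theta)$ is finite, then $c_\pi(\theta^-)=O(1/\Delta)$, so the first claim applies for every $\eta$. Letting $\eta\to0$ proves the second claim for $d\ge1$. For $d=0$, it is the trivial bound $\Gamma\ge1$. ∎

### 4.4 Finite-Horizon Lower Bound

Take the decreasing order, with $v^+=(\gamma,\dots,\gamma)$ and $v^-=(\gamma,\dots,\gamma,\gamma-\eta)$. There are $K-1$ known *heavy* items with attraction $p$. The other $J=L-K+1$ items are *light*, with unknown attractions in $[p/2,3p/4]$. Ties are allowed here. Let $R^\pm(n)$ be the worst-case regret over these attractions under $v^\pm$, and put $\rho=(1-\gamma p)^{K-1}$.

**Theorem 4.** *Let $n\ge J/(8p\rho)$. Some algorithm has $R^+(n)\le49\gamma\rho\sqrt{Jn}$. However, every algorithm satisfies*
$$R^+(n)\ge\frac{\gamma}{46}\sqrt{p\rho Jn}\qquad\text{or}\qquad R^-(n)\ge\frac{\eta p\rho^2}{8}\,n.$$

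*Proof.* For the upper bound, show one light item followed by the heavy items, and choose the light item by running MOSS on the clicks in position 1. Under $v^+$, the regret is $\gamma\rho$ times that of a $J$-armed Bernoulli bandit. The latter is at most $49\sqrt{Jn}$ (Audibert and Bubeck, 2009).

For the lower bound, suppose that $R^-(n)<\eta p\rho^2n/8$. Let $w^0$ give every light item attraction $q=p/2$. Call a list safe if its first $K-1$ items are heavy. Under $(w^0,v^-)$, an unsafe list with one light item has gap $(1-\gamma p)^{K-2}\eta p/2$. A list with $j\ge2$ light items has gap at least
$$\rho\bigl(1-(\gamma-\eta)q\bigr)\left[\Bigl(\frac{1-\gamma q}{1-\gamma p}\Bigr)^{j-1}-1\right]\ge\frac{(j-1)\gamma p\rho}{4}.$$
So an unsafe list costs at least $\eta p\rho/8$ per light item. A safe list has its light item examined with probability $\rho$. The expected number of examinations of light items under $w^0$ is thus at most $2\rho n$. This number is the same under $v^+$.

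Let $w^e$ raise light item $e$ by $\Delta=\sqrt{pJ/(128\rho n)}\le p/4$. Then $\mathrm{kl}(q,q+\Delta)\le8\Delta^2/p$. By the chain rule and inequality (9) in Appendix A, the divergence between the histories under $w^0$ and $w^e$, averaged over $e$, is at most
$$\frac{2\rho n}{J}\cdot\frac{8\Delta^2}{p}=\frac18.$$
Let $N_e$ count the steps in which $e$ is the only light item shown. Since $\sum_eN_e\le n$, the inequalities of Pinsker and Jensen give
$$\frac1J\sum_e\mathbb E_{w^e}N_e\le\frac nJ+\frac n4\le\frac{3n}4.$$
Under $(w^e,v^+)$, every other step shows an item of attraction $q$ and has gap at least $\gamma\rho\Delta$. Hence $R^+(n)\ge\gamma\rho\Delta n/4\ge\gamma\sqrt{p\rho Jn}/46$. ∎

### 4.5 Discussion

Theorems 1–3 combine as follows.

**Corollary 1.** *For every order and every $\gamma$,*
$$(1-\gamma p)^{-d}\le\Gamma\le2(1-p)^{-2}(1-\gamma p)^{-d}.$$
*For $\gamma=1$, we have $\Gamma=(1-p)^{-d}$ whenever $\sigma(K)=d+1$ or $(1-p)^{d-2}\le1/2$. In particular, $\Gamma=1/\alpha$ for the decreasing order.*

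For the decreasing order, $\theta^+$ has equal termination probabilities, and expression (1) at $\theta^-$ is $O(\Delta^{-1}\log(1/\Delta))$. So Theorem 3 applies to every algorithm that guarantees any fixed multiple of (1). In this case, (7) and (8) read
$$c^*(\theta^+)\le(1+o(1))\,\rho\gamma\Delta H,\qquad c_\pi(\theta^+)\ge(1-o(1))\,\gamma\Delta H.$$
No such algorithm obtains any part of the exponential saving $\rho$.

The proof of Theorem 3 uses consistency only against changes in $w$. The lower bound therefore persists if the learner is told $v(1),\dots,v(K-1)$ exactly and is told $v(K)$ to within an arbitrarily small fixed $\eta$. It also does not depend on ties in $v$, since breaking them by $O(\Delta^2)$ changes none of the estimates.

## 5 Examples

The table evaluates our bounds for $K=10$, $p=1/2$, $\gamma=1$, and any $L>10$.

| Positions, from most to least terminating | $d$ | $\Gamma$ |
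|---|---|---|
| $1,2,\dots,10$ | 9 | 512 |
| $2,\dots,9,1,10$ | 9 | 512 |
| $2,\dots,9,10,1$ | 0 | 1 |
| $1,2,3,4,10,5,\dots,9$ | 4 | 16 |
| $10,1,2,\dots,9$ | 0 | between 1 and 8 |

The second and third orders differ by one adjacent transposition, yet their prices are 512 and 1. Relabeling positions to make $v$ decreasing preserves the reward, but it changes the feedback and can change the price exponentially.

## 6 Related Work

The closest work is Katariya et al. (2016), which extends cascading bandits (Kveton et al., 2015) and introduces the known-order assumption. Its lower bound concerns equal termination probabilities and two attraction levels, and it treats one instance at a time. Theorem 3 instead shows that the optima of different instances are incompatible. Later work on DCM bandits studies user fatigue (Cao et al., 2020) and multiple players (Wang et al., 2026). We know of no earlier lower bound on $\Gamma$ above 1.

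Combes et al. (2015) and Lagrée et al. (2016) showed that the best position for exploration depends on the position weights, and our lists $B_e$ follow their insertion construction. The weights are known in those papers and can be estimated in Komiyama et al. (2017).

General instance-optimal algorithms assume that the reward is a known function of the observation (Dong and Ma, 2023) or that the partial monitoring game is globally observable (Komiyama et al., 2015). The latter paper gives an example in which the cheapest experiment must itself be learned, and learns it with $o(\log n)$ samples. In DCM bandits, no number of samples is enough. Instance optimality is also known to fail, for different reasons, in batch policy optimization (Xiao et al., 2021) and in a specially constructed nonparametric bandit class (arXiv:2612.15875).

## 7 Conclusions

Knowing the order of the termination probabilities permits logarithmic regret in DCM bandits, but generally not optimal logarithmic regret. The loss is governed by the depth of the order. For the decreasing order, it is exactly $1/\alpha$.

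Two questions remain. When $\gamma<1$, and for orders of small depth outside Theorem 1, we generally determine $\Gamma$ only up to the factor in Corollary 1. Also, dcmTrack enumerates all lists and its guarantee is asymptotic. An efficient algorithm with the same ratio and a finite-time bound would be useful.

## A Proofs

### Proof of Lemma 1

Given that there is no earlier click, position $k$ is clicked with probability $w(a_k)$. Given that the first click is at $k<K$, position $k+1$ is clicked with probability $(1-v(k))w(a_{k+1})$. Since $0<w<1$, both conditioning events have positive probability, and these quantities determine the stated parameters. ∎

### Proof of Proposition 1

We use the change of measure of Lai and Robbins (1985). Let $\theta^z$ replace $w(e)$ by $z$. Reveal all attraction and termination coins other than the attraction coin of $e$, and reveal that coin only if $e$ is examined. This determines the clicks, and whether $e$ is examined depends only on the other coins. By data processing,
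$$\mathrm{KL}(P_{\theta,A}\|P_{\theta^z,A})\le E_e(A)\,\mathrm{kl}(w(e),z).\tag{9}$$

Take $e>K$ and $w(K)<z<w(K-1)$, so that $\theta^z\in\Theta$. Lists containing $e$ have positive gap under $\theta$, and lists omitting $e$ have positive gap under $\theta^z$. Let $F$ be the event that $e$ is shown more than $n/2$ times. Consistency gives $\Pr_\theta(F)+\Pr_{\theta^z}(F^c)=o(n^{a-1})$ for all $a>0$.

For each list with a suboptimal item, let $x^n_A$ be its expected number of showings divided by $\log n$. The Bretagnolle–Huber inequality $P(F)+P'(F^c)\ge\frac12\exp(-\mathrm{KL}(P\|P'))$, the chain rule, and (9) give
$$\liminf_n\sum_Ax^n_AE_e(A)\,\mathrm{kl}(w(e),z)\ge1.$$
The vectors $x^n$ are bounded because $c_\pi(\theta)<\infty$. Let $x$ be a limit point. Letting $z\downarrow w(K)$ shows that $x$ is covering. An instance $\theta'$ with the same visible part has the same vectors $x^n$, so $c_\pi(\theta')\ge\langle x,G_{\theta'}\rangle$. ∎

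### Proof of Lemma 2

Let $e=a_k$, $a=w(e)$, $b=w(K)$, and $E=E_e(A)$. We use the formula $\mathrm{kl}(a,b)=\int_a^b\frac{z-a}{z(1-z)}\,dz$, which is increasing in $b\ge a$.

Let $Y\in\{0,1,\bot\}$ be a possibly randomized function of the clicks. By data processing and the chain rule, the divergence is at least $\Pr_\theta(Y\ne\bot)$ times the divergence between the two laws of $Y$ conditioned on $Y\ne\bot$.

(i) Let $Y=\bot$ if there is a click before $k$, and otherwise let $Y$ be the click indicator at $k$. This gives the bound $(1-p)^{k-1}\kappa_e$.

(ii) Position $k$ is examined with probability $E$ under both instances. Its click indicator gives the lower bound
$$\mathrm{kl}(Ea,Eb)=E\int_a^b\frac{z-a}{z(1-Ez)}\,dz\ge(1-p)E\kappa_e.$$
This is the scaling inequality of Katariya et al. (2017).

(iii) Here $k<K$. Put $\lambda=w(a_K)=w'(a_K)\ge b$, and define $Y$ as follows.

- If $k$ is clicked, let $Y=1$.
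- If $k$ is not clicked and the first click after $k$ is at $K$, let $Y=0$.
- If $k$ is not clicked and the first click after $k$ is before $K$, let $Y=0$ with probability $\lambda$.
- In all remaining cases, let $Y=\bot$.

Let $\xi$ be the probability that no item strictly between $k$ and $K$ is attractive. Then
$$\Pr\nolimits_\theta(Y=1)=Ea,\qquad\Pr\nolimits_\theta(Y=0)=E(1-a)\bigl[\xi\lambda+(1-\xi)\lambda\bigr]=E(1-a)\lambda.$$
Write $N(z)=z+(1-z)\lambda$ and $\tau(z)=z/N(z)$. Given $Y\ne\bot$, the mean of $Y$ is $\tau(a)$ under $\theta$. By the same calculation, it is $\tau(w'(e))\ge\tau(b)$ under $\theta'$, whatever the other attractions are. Direct computation gives
$$\tau(z)-\tau(a)=\frac{\lambda(z-a)}{N(z)N(a)},\qquad\frac{\tau'(z)}{\tau(z)(1-\tau(z))}=\frac1{z(1-z)}.$$
The divergence is therefore at least
$$EN(a)\,\mathrm{kl}(\tau(a),\tau(b))=E\int_a^b\frac{\lambda}{N(z)}\cdot\frac{z-a}{z(1-z)}\,dz\ge\frac{E\kappa_e}2,$$
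because $N(z)\le2\lambda$ for $z\le b\le\lambda$. ∎

### Proof of Proposition 2

Fix $\theta$ and $\varepsilon\in(0,1/4)$. The constants $C,c>0$ may depend on both and may change from line to line. Stages 1–3 ignore the data of stage 4, so we may regard them as defined for all $b$. They take at most $3|\mathcal A|b^2$ steps in batch $b$, and fewer than $Mb^3$ steps in the first $b$ batches together.

*Stage 4 has bounded regret.* After batch $b$, the table of counts of (list, click vector) pairs has at most $(Mb^3)^M$ possible values. Fix one, and let $V=\sum_AN_A\mathrm{KL}(\hat P_A\|P_{\theta,A})$. A history with this table has probability $\exp(-V)$ times its probability under the laws $\hat P_A$. So the table has probability at most $\exp(-V)$.

If $\hat A_b\ne A^*$, then $\theta\in\mathrm{Alt}(\hat A_b)$ and $Z_b\le V$. Hence
$$\Pr\bigl(\hat A_b\ne A^*,\ Z_b\ge h(t,b)\bigr)\le\frac1{Mb^3\,t\log^2t}.$$
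This is summable over $b\ge1$ and $t\ge2$.

*The estimates are accurate.* For each list, draw in advance the i.i.d. sequence of responses used in stages 1–3. Let $\mathcal H_b$ be the event that, for all $A$ and all $N\ge b$, the empirical law of the first $N$ responses to $A$ is within $\delta$ of $P_{\theta,A}$. For fixed $\delta>0$, Hoeffding's inequality gives $\Pr(\mathcal H_b^c)\le C\exp(-cb)$.

On $\mathcal H_b$, all click laws of $\hat\theta_b$ are within $2\delta$ of the true ones. By Lemma 1 and compactness, $\hat\phi_b$ is arbitrarily close to $\phi$ when $\delta$ is small. It is then the visible part of an instance in $\Theta$ close to $\theta$, obtained by choosing the admissible last termination probability nearest to $v(K)$.

Write $x^b=x(\hat\phi_b)$. The rule is locally bounded, $U$ is upper semicontinuous, and $s_e$, $\kappa_e$, and the gaps are continuous. So for small $\delta$, the event $\mathcal H_b$ implies
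$$\hat A_b=A^*,\qquad\|x^b\|_\infty\le C,\qquad\langle x^b,G_\theta\rangle\le U(\theta)+\varepsilon,\qquad\min_{e>K}\sum_Ax^b_As_e(A)\kappa_e\ge1-\varepsilon.\tag{10}$$

*The test statistic grows.* We claim that for small $\delta$ and large $b$,
$$Z_b\ge(1-3\varepsilon)\,b^2/2\quad\text{on }\mathcal H_{\lceil\varepsilon b\rceil}.\tag{11}$$
On this event, (10) holds for all batches from $\lceil\varepsilon b\rceil$ to $b$, and the cap in stage 2 is inactive in these batches. Thus $N_{A^*}\ge b^3/4$ and $N_A\ge y_Ab^2/2$, where
$$y=\frac2{b^2}\sum_{j=\lceil\varepsilon b\rceil}^bj\,x^j.$$
The vector $y$ is bounded, and $\sum_Ay_As_e(A)\kappa_e\ge(1-\varepsilon)(1-\varepsilon^2)\ge1-2\varepsilon$ for all $e>K$.

Suppose that the claim is false. Then along some sequence with $\delta\to0$ and $b\to\infty$, there are data and alternatives $\theta'\in\mathrm{Alt}(A^*)$ that violate (11). Pass to a subsequence on which $\theta'$ and $y$ converge, and use the same names for their limits. Lower semicontinuity of the divergence gives
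$$P_{\theta',A^*}=P_{\theta,A^*},\qquad\sum_Ay_A\mathrm{KL}(P_{\theta,A}\|P_{\theta',A})\le1-3\varepsilon.$$
By Lemma 1, $w'=w$ on $[K]$ and $v'=v$ on $[K-1]$. Some $e>K$ has $w'(e)\ge w(K)$, since otherwise all instances near $\theta'$ would have sorted list $A^*$. Lemma 2 then bounds the last sum below by $1-2\varepsilon$. This contradiction proves (11).

*Total regret.* If batch $b+1$ starts by step $n$, then $Z_b<h(n,b)$. Put $b_n=\sqrt{2\log n/(1-4\varepsilon)}$. For large $n$ and all $b\ge b_n$, the right side of (11) exceeds $h(n,b)$. So for such $b$, batch $b+1$ starts by step $n$ with probability at most $C\exp(-cb)$.

By (10), stages 1–3 of batch $b$ cost at most $2|\mathcal A|+b(U(\theta)+\varepsilon)$ on $\mathcal H_b$. They always cost at most $3|\mathcal A|b^2$. Summing over batches gives
$$R(n)\le(U(\theta)+\varepsilon)\,\frac{b_n^2}2+O(b_n)=\frac{U(\theta)+\varepsilon}{1-4\varepsilon}\log n+O\bigl(\sqrt{\log n}\bigr).$$
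The algorithm does not depend on $\varepsilon$, so we may let $\varepsilon\to0$. ∎

### Proof of Lemma 3

The derivative of $\log\frac{1-u_{i+1}z}{1-u_iz}$ in $z$ is $\frac{u_i-u_{i+1}}{(1-u_iz)(1-u_{i+1}z)}\ge0$. This gives the monotonicity of $g_i$ and the sign of the brackets. Identity (5) follows from the telescoping sum $-\log(1-u_jw(a))=\sum_{i\ge j}g_i(a)$.

For the inequality in (6), keep only bracket $K$, and pair each suboptimal item of $A$ with a missing item of $[K]$. For the equality, note that $T_i(B_e)=[i]$ for $i<\mu$ and $T_i(B_e)=[i-1]\cup\{e\}$ for $i\ge\mu$. ∎

### Proof of Lemma 4

Place the items that are not shown in extra slots $K+1,\dots,L$. By (5), exchanging item $j$ in slot $s$ with item $a<j$ in slot $s'>s$ lowers $D$ by
$$\sum_{i=s}^{\min\{s'-1,K\}}\bigl(g_i(a)-g_i(j)\bigr)\ge0.\tag{12}$$
Every exchange below has this form. We stop with $S=\emptyset$ if the list is anchored initially or after step 1.

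*Step 1.* Make at most one exchange.

- If slot $r$ holds an item $a<r$, then some earlier slot holds an item $j\ge r$. Choose $j=r$ if possible, and exchange $a$ and $j$.
- If slot $r$ holds an item $j>r$ and item $r$ is in an earlier slot, then some item $a<r$ is in a slot after $r$. Exchange items $a$ and $r$.

Unless we have stopped, slot $r$ now holds an item $j>r$, and item $r$ is in a later slot.

*Step 2.* Exchange items $j$ and $r$. The list is now anchored. If $j\le K$, stop with $S=\emptyset$.

*Step 3.* Otherwise set $S=\{j\}$. While $j$ is in a slot $s\le K$, exchange it with the most attractive item in the slots after $s$. That item has label at most $s$, because $j$ occupies one of the first $s$ slots.

Let $A'$ be the final list. If $S=\emptyset$, claim (a) follows from (12). If $S=\{j\}$, steps 2 and 3 move $j$ from slot $r$ out of the list, and each move from a slot $s$ brings in an item $a\le s$. By (12), the total decrease of $D$ is at least
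$$\sum_{i=r}^K\bigl(g_i(i)-g_i(j)\bigr)\ge D(B_j),$$
where we used (6) and $\mu\ge r$. This proves (a).

For (b), note that no suboptimal item outside $S$ moves. Slot $r$ is the last position, so its content affects no examination probability. Among the earlier slots, only the one changed in step 1 can gain attraction.

Among the later slots, the one vacated by item $r$ in step 2 originally held an item with label at most $r$. It can therefore gain attraction only in the first exchange of step 3. The items selected in step 3 are successively less attractive, and each one after the first fills the slot vacated by its predecessor. So no other slot gains attraction.

Thus at most two factors in $E_f$ decrease, and each is multiplied by at least $1-\gamma p$. This proves (b). ∎
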